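# A dichotomy for variational inequalities on common fixed point sets of Lipschitz mappings defined by quadratic inequalities in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a class of mappings in real Hilbert spaces defined by an arbitrary family of homogeneous quadratic inequalities in $x-y$ and $Tx-Ty$. Assume that the inequalities imply a Lipschitz bound and hold for all firmly nonexpansive mappings. We prove that a test on $2\times2$ matrices of rank one decides whether Lipschitz, strongly monotone variational inequalities can be solved on the common fixed point sets of finite families from the class. If the class passes the test, then fixed point sets are convex, demiclosedness is automatic, and an explicit hybrid steepest descent iteration converges strongly. If it fails, then no deterministic method converges even weakly for all pairs of members on $\ell^2$ with a unique common fixed point. When the inequalities are imposed only at fixed points and all Lipschitz constants are allowed, the exact boundary is quasi-pseudocontractivity. We also give a test and two-sided complexity bounds for a single mapping.

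**MSC:** Primary 47J25; 47H09; secondary 47J20; 68Q17

**Keywords:** variational inequalities; hybrid steepest descent method; quasi-pseudocontractions; nonmonotone mappings; oracle complexity

## 1 Introduction and preliminaries

Throughout, $\Omega$ is a nonempty closed convex subset of a real Hilbert space $H$, and $F:\Omega\to H$ is $k$-Lipschitz continuous and $\eta$-strongly monotone. Given $T_1,\dots,T_N:\Omega\to\Omega$ with $\mathcal F=\bigcap_i\operatorname{Fix}(T_i)\ne\emptyset$, we seek $x^*\in\mathcal F$ such that

$$\langle Fx^*,y-x^*\rangle\ge0\quad\text{for all }y\in\mathcal F.\tag{1.1}$$

There is at most one solution, and there is one if $\mathcal F$ is closed and convex. We write $A=I-T$ and $A_i=I-T_i$.

Yamada [1] solved (1.1) for nonexpansive $T_i$, without projecting onto $\mathcal F$, by the hybrid steepest descent method; see also Xu and Kim [2]. Zhou and Wang [3] added an Ishikawa step. This allowed Lipschitz mappings that are quasi-pseudocontractive, that is,

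$$\langle Ax,x-p\rangle\ge0\quad\text{for }x\in\Omega,\ p\in\operatorname{Fix}(T),$$

provided that $A$ is demiclosed at zero.

Still weaker inequalities have been studied for finding a zero of one operator. They include cohypomonotonicity, $\langle Ax-Ay,x-y\rangle\ge-\rho\|Ax-Ay\|^2$ [4, 5], its version at a solution, called the weak Minty condition [6], and semimonotonicity [7]. For $L$-Lipschitz operators, Alacaoglu, Kim and Wright [8] treat the first two conditions in the range $\rho L<1$. General Lipschitz mappings, on the other hand, are intractable [9]. Diakonikolas [10] asks what lies between these extremes and finds a further tractable class, defined by a condition of a different kind.

Each of these works treats particular classes. In this paper we decide the solvability of (1.1) for all classes of the following form at once.

Let $Q\subset\mathbb R^3$ be any set. Call a pair $(u,v)$ of vectors in a Hilbert space *admissible* if

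$$q_1\|u\|^2+q_2\langle u,v\rangle+q_3\|v\|^2\ge0\quad\text{for all }(q_1,q_2,q_3)\in Q.$$

Let $\mathcal C(Q)$ consist of all $T:\Omega\to\Omega$, with $\Omega$ and $H$ arbitrary, such that $(x-y,Ax-Ay)$ is admissible for all $x,y\in\Omega$. We use two assumptions.

(Q1) There is $L\ge1$ such that $\|v\|\le L\|u\|$ for every admissible pair.

(Q2) Every pair with $\|v\|^2\le\langle u,v\rangle$ is admissible.

Condition (Q2) says that the class contains the firmly nonexpansive mappings, in particular the metric projections. For $(a,b)\ne(0,0)$, define $T_{a,b}$ on $\mathbb R^2$ by

$$I-T_{a,b}=\begin{pmatrix}a&b\\0&0\end{pmatrix}.$$

A class *passes the rank-one test* if every $T_{a,b}$ that belongs to it has $a>0$ and $b=0$.

By a *method* we mean a deterministic rule that, at each step, chooses a point, evaluates $T_1,\dots,T_N$ there, and announces an approximation. It knows the class, $\Omega$ and $F$. Its memory and its other computations are unrestricted.

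Our main result, Theorem 2.1, states that under (Q1) and (Q2) some method solves (1.1) throughout $\mathcal C(Q)$ if and only if the class passes the rank-one test. The test is also equivalent to convexity of the fixed point sets, and to the demiclosedness principle. In particular, whenever (1.1) has a solution throughout such a class, that solution can be computed. Theorems 2.2 and 2.3 treat inequalities imposed at fixed points. They show that, if only such inequalities are imposed and all Lipschitz constants are allowed, the quasi-pseudocontractivity assumed in [3] cannot be weakened. Theorems 2.4 and 2.5 concern a single mapping.

We now describe the iteration. For $\gamma\ge0$ put

$$M(\gamma)=\sup\Big\{\frac{\|u\|}{\|u+\gamma v\|}:(u,v)\text{ admissible},\ u\ne0\Big\}\in[1,\infty].$$

If $M$ is finite on $[0,\gamma]$, choose numbers $0<g_0<\dots<g_j=\gamma$ with

$$g_0\le\frac1{8L},\qquad g_{l+1}-g_l\le\frac{g_l}{5M(g_l)}.\tag{1.2}$$

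Put $t_l=g_l/g_{l+1}$ and define, for $z,x\in\Omega$,

$$\begin{aligned}R_0(z,x)&=\frac{x+g_0Tz}{1+g_0},\\ G_l(z,x)&=R_l\big(z,\ t_lx+(1-t_l)z\big),\\ R_{l+1}(z,x)&=G_l\big(G_l(z,x),x\big).\end{aligned}$$

Given $\varepsilon>0$, let $m\ge 0$ be the least integer with $4^{-m}\gamma\le\varepsilon$. Let $S^T_{\gamma,\varepsilon}x$ be the result of applying $R_j(\cdot,x)$ to $x$ exactly $m$ times. This uses only convex combinations and $m2^j$ evaluations of $T$. The iteration is

$$\begin{cases}x_1\in\Omega,\\ y_{ni}=S^{T_i}_{\gamma_n,\varepsilon_n}x_n,\quad i=1,\dots,N,\\ z_n=\frac1{N+1}\big(x_n+\sum_{i=1}^Ny_{ni}\big),\\ x_{n+1}=P_\Omega\big[(I-\lambda_n\mu F)z_n\big],\end{cases}\tag{1.3}$$

where $0<\mu<2\eta/k^2$ and

(i) $\lambda_n\in(0,1)$, $\lambda_n\to0$, $\sum_n\lambda_n=\infty$ and $\varepsilon_n=2^{-n}\lambda_n$;

(ii) $\gamma_n\ge1$ and $M(\gamma_n)\le1+\varepsilon_n$.

Lemma 1.5 shows that these choices are possible whenever the test is passed.

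Several tools are borrowed. The planar set $W$ below is an inverted scaled relative graph in the sense of Ryu, Hannah and Yin [11], and property (W2) is the hyperbolic convexity familiar from that theory [12]. The recursion for $R_l$ is a constructive form of the method of continuity. Our use of Lipschitz constants tending to one follows Goebel and Kirk [13]. The positive part of Theorem 2.2 uses shrinking projections [14]. The lower bound in Theorem 2.5 combines Nemirovsky's adversary [15] with the classical potential theory of polynomial iterations [16].

We need three known facts.

**Lemma 1.1** [1] *Let $0<\mu<2\eta/k^2$ and $\tau=1-\sqrt{1-\mu(2\eta-\mu k^2)}$. For $0<\lambda\le1$, the mapping $I-\lambda\mu F$ is $(1-\lambda\tau)$-Lipschitz.*

**Lemma 1.2** [17] *Let $s_n\ge0$ and $s_{n+1}\le(1-t_n)s_n+t_n\sigma_n$ for large $n$, where $t_n\in(0,1)$, $t_n\to0$, $\sum t_n=\infty$ and $\limsup\sigma_n\le0$. Then $s_n\to0$.*

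**Lemma 1.3** [18] *The unit sphere of $\ell^2$ is a Lipschitz retract of the closed unit ball.*

Admissibility depends only on the triple $(\|u\|^2,\langle u,v\rangle,\|v\|^2)$, and it is preserved by nonnegative combinations of triples. In particular, it is preserved by scaling and by orthogonal direct sums. Define

$$W=\{w=(\xi,\zeta)\in\mathbb R^2:(w,(1,0))\text{ is admissible}\},\qquad D(\gamma)=\operatorname{dist}\big((-\gamma,0),W\big).$$

The set $W$ is closed and symmetric about the $\xi$-axis. A pair with $\|v\|=1$ is admissible exactly when $(\langle u,v\rangle,\|u-\langle u,v\rangle v\|)\in W$. Hence

$$\|u+\gamma v\|\ge D(\gamma)\|v\|\quad\text{for all admissible pairs}.\tag{1.4}$$

**Lemma 1.4** *Assume* (Q2).

(W1) *$W$ contains the half-plane $\xi\ge1$. If $(\xi,\zeta)\in W$ and $|\zeta'|\ge|\zeta|$, then $(\xi,\zeta')\in W$.*

(W2) *Let $w_i=(\xi_i,\zeta_i)\in W$ for $i=1,2$, and let $s\in[0,1]$. Then $W$ contains the points $w=(\xi,\zeta)$ with*
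$$\xi=(1-s)\xi_1+s\xi_2,\qquad|w|^2=(1-s)|w_1|^2+s|w_2|^2.$$
*They satisfy $\zeta^2=(1-s)\zeta_1^2+s\zeta_2^2+s(1-s)(\xi_1-\xi_2)^2$.*

(W3) *$T_{a,b}\in\mathcal C(Q)$ if and only if $W$ contains the line $a\xi+b\zeta=1$.*

*Proof* The first part of (W1) is (Q2). For the second, add a multiple of the triple $(1,0,0)$, which is admissible by (Q2). For (W2), take a convex combination of the two triples. For (W3), note that pairs with $v=0$ are admissible, and scale every other pair of $T_{a,b}$ so that $v=(1,0)$. □

**Lemma 1.5** *Assume* (Q1) *and* (Q2).

(i) *The function $1/M$ is continuous. For $\gamma>0$, the conditions $M(\gamma)=\infty$, $D(\gamma)=0$ and $T_{-1/\gamma,0}\in\mathcal C(Q)$ are equivalent.*

(ii) *If $\mathcal C(Q)$ contains no $T_{1/2,b}$ with $b\ne0$, then for every $\varepsilon>0$ there is $\gamma\ge1$ with $M(\gamma)\le1+\varepsilon$.*

(iii) *If $\mathcal C(Q)$ contains no $T_{0,b}$, then $D$ is unbounded on $[0,\infty)$.*

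*Proof* (i) The number $1/M(\gamma)$ is the minimum of $\|u+\gamma v\|$ over the compact set of admissible pairs in $\mathbb R^2$ with $\|u\|=1$. It is therefore $L$-Lipschitz in $\gamma$. It vanishes exactly when $(-\gamma,0)\in W$. By (W1), this holds exactly when $W$ contains the line $\xi=-\gamma$. Now use (W3).

(ii) Let $q=1/(1+\varepsilon)$, and suppose that $D(\gamma)\le q\gamma$ for all $\gamma\ge g$, where $g>0$. Given $\xi<1$, put $\gamma=g+|\xi|/(1-q)$ and choose $w_1\in W$ within distance $q\gamma$ of $(-\gamma,0)$. Then $\xi_1\le-(1-q)\gamma\le\xi$ and $|w_1|\le2\gamma$.

By (W2) with $w_2=(1,0)$, the set $W$ has a point with abscissa $\xi$ and modulus at most $K(1+|\xi|)$, where $K$ does not depend on $\xi$. Since $1+|\xi|\le4(1-\xi/2)$ for $\xi<1$, (W1) shows that $W$ contains the line $\xi/2+\zeta/(4K)=1$. This contradicts the hypothesis.

Hence $D(\gamma)>q\gamma$ for some $\gamma\ge1/(1-q^2)$. Put $\gamma'=(1-q^2)\gamma\ge1$. By (1.4), every admissible pair satisfies

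$$\|u+\gamma'v\|^2-q^2\|u\|^2=(1-q^2)\big(\|u+\gamma v\|^2-q^2\gamma^2\|v\|^2\big)\ge0.$$

Thus $M(\gamma')\le1+\varepsilon$.

(iii) Suppose that $D\le K$, where $K\ge1$. Then every point of the $\xi$-axis is within distance $K$ of $W$. Given $\xi$, apply (W2) to points of $W$ within distance $K$ of $(\xi-K,0)$ and of $(\xi+K,0)$. We obtain $(\xi,\zeta)\in W$ with $\zeta^2\le5K^2$. Hence $W$ contains the line $\zeta=3K$, a contradiction. □

**Lemma 1.6** *Assume* (Q1) *and* (Q2). *Let $T\in\mathcal C(Q)$, and let $M$ be finite on $[0,\gamma]$. Then $S^T_{\gamma,\varepsilon}$ is a continuous self-mapping of $\Omega$, and $y=S^T_{\gamma,\varepsilon}x$ satisfies*

$$\|y+\gamma Ay-x\|\le\varepsilon\|Ax\|.\tag{1.5}$$

*Proof* By Lemma 1.5(i), $M$ is bounded on $[0,\gamma]$, so numbers satisfying (1.2) exist. Continuity and invariance of $\Omega$ are clear. Put $E_l=I+g_lA$. Since $\|E_jx-x\|=\gamma\|Ax\|$, it suffices to prove that

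$$\|E_lR_l(z,x)-x\|\le\tfrac14\|E_lz-x\|\quad\text{for all }z,x\in\Omega.\tag{1.6}$$

For $z'=R_0(z,x)$ we have $E_0z-x=(1+g_0)(z-z')$ and $E_0z'-x=g_0(Tz-Tz')$. As $T$ is $2L$-Lipschitz, (1.6) holds for $l=0$.

Assume (1.6) for $l$. Put $t=t_l$, $r=\|E_{l+1}z-x\|$, $x'=tx+(1-t)z$ and $z'=G_l(z,x)$. From $E_l=tE_{l+1}+(1-t)I$ we get $\|E_lz-x'\|=tr$. Therefore

$$\|E_lz'-x'\|\le\tfrac14tr,\qquad\|z'-z\|\le M(g_l)\|E_lz'-E_lz\|\le\tfrac54M(g_l)tr.$$

Moreover,

$$t(E_{l+1}z'-x)=(E_lz'-x')-(1-t)(z'-z).$$

Since $1-t\le1/(5M(g_l))$, it follows that $\|E_{l+1}z'-x\|\le r/2$. Two applications of $G_l$ give (1.6) for $l+1$. □

For the negative results, let $X=\ell^2$ with orthonormal basis $e_0,e_1,\dots$.

**Lemma 1.7** *Consider a deterministic rule that, at step $n$, evaluates a function $f$ at one point of $X$ and announces $x_n\in X$. There is a $1$-Lipschitz $f:X\to[0,\infty)$ with exactly one zero $p$ such that $\{x_n\}$ does not converge weakly to $p$.*

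*Proof* Put $r_j=10^{-j}$. For a *node* $\sigma=(i_1,\dots,i_j)$, a nonempty finite sequence of positive integers, define

$$c_\sigma=(-1)^{i_1}e_0+e_{i_1}+\sum_{l=2}^j\frac{r_{l-1}}2e_{i_l},\qquad h_\sigma(x)=\min\big\{r_j,\ (2r_j-\|x-c_\sigma\|)_+\big\}.$$

Let $B_\sigma$ be the closed ball with center $c_\sigma$ and radius $2r_j$. The balls of the children of $\sigma$ are pairwise disjoint and lie within distance $0.7r_j$ of $c_\sigma$. The balls of the nodes of length one are also pairwise disjoint.

For a set $\mathcal T$ of nodes that is closed under taking nonempty initial segments, put

$$f_{\mathcal T}=\tfrac19-\sum_{\sigma\in\mathcal T}h_\sigma.$$

The shells $r_j\le\|x-c_\sigma\|\le2r_j$ are pairwise disjoint, and $h_\sigma$ is locally constant outside its shell. Hence every finite partial sum is $1$-Lipschitz, and so is $f_{\mathcal T}$. Since $\sum r_j=1/9$, we have $f_{\mathcal T}\ge0$. Its zeros are precisely the limits of $c_\sigma$ along the infinite branches of $\mathcal T$.

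We build $\mathcal T$ while running the rule, and answer each query using the current finite $\mathcal T$. We add only nodes whose balls contain no earlier query, so earlier answers remain valid. By disjointness, such a node is always available at the first level and among the children of any node.

In phase $m=1,2,\dots$ we do the following.

1. Lengthen one distinguished chain by one node, starting this chain if $m=1$.
2. Start another chain at a new node $(i)$ with $i\equiv m\pmod2$.
3. Run the rule, lengthening this new chain after every step. End the phase when the rule announces $x_n$ with $(-1)^m\langle x_n,e_0\rangle>1/2$.

If phase $m$ never ends, its chain is the only infinite branch. The corresponding zero satisfies $(-1)^m\langle p,e_0\rangle=1$, whereas $(-1)^m\langle x_n,e_0\rangle\le1/2$ for all large $n$. If every phase ends, the distinguished chain is the only infinite branch, and $\langle x_n,e_0\rangle$ has no limit. □

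Let $P(x,y)=(x,0)$ on $X\oplus X\cong\ell^2$. We call a class *wild* if it contains $P$ and there are constants $s,L'>0$ and a mapping $\Phi$ with the following property. For every $1$-Lipschitz $f:X\to[0,\infty)$ that has a zero, the mapping $A_f(x,y)=\Phi(y,f(x))$ is $L'$-Lipschitz, $T_f=I-A_f$ belongs to the class, and

$$\|A_f(x,0)\|=sf(x).\tag{1.7}$$

**Lemma 1.8** *In a wild class the following hold.*

(i) *For every nonempty closed $Z\subset X$, the set $Z\times\{0\}$ is the common fixed point set of a pair $T_f,P$.*

(ii) *For every method there is a pair $T_f,P$ with exactly one common fixed point, to which the method does not converge weakly.*

(iii) *There is $\varepsilon>0$ such that no method with a bounded number of evaluations finds a point where both residuals are at most $\varepsilon$, for all pairs $T_f,P$ with a common fixed point in the closed unit ball.*

*Proof* By (1.7), the common fixed point set is $f^{-1}(0)\times\{0\}$. For (i), take $f=\operatorname{dist}(\cdot,Z)$. An evaluation of the pair can be simulated by one evaluation of $f$, so (ii) follows from Lemma 1.7.

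For (iii), answer all queries as if $f=1/2$. Then take $f(x)=\min\{1/2,\|x-e_i\|\}$, choosing $i$ so that $f=1/2$ at the first components of all the queries and of the output $(x,y)$. By (1.7),

$$s/2\le\|A_f(x,y)\|+L'\|y\|.$$

Since $\|y\|$ is the residual of $P$, any $\varepsilon<s/(2+2L')$ has the stated property. □

## 2 Main results

**Theorem 2.1** *Let $Q$ satisfy* (Q1) *and* (Q2). *The following are equivalent.*

(a) *$\mathcal C(Q)$ passes the rank-one test.*

(b) *$\operatorname{Fix}(T)$ is convex for every $T\in\mathcal C(Q)$.*

(c) *$I-T$ is demiclosed at zero for every $T\in\mathcal C(Q)$.*

(d) *Problem* (1.1) *has a solution for every Lipschitz, strongly monotone $F$ and every finite family in $\mathcal C(Q)$ with $\mathcal F\ne\emptyset$.*

(e) *Some method converges strongly to a solution of every such problem.*

(f) *Some method converges weakly to the common fixed point for every pair in $\mathcal C(Q)$ on $\ell^2$ that has exactly one.*

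(g) *For every $\varepsilon>0$, some method with a bounded number of evaluations finds $x$ with $\max_i\|x-T_ix\|\le\varepsilon$, for every pair in $\mathcal C(Q)$ on $\ell^2$ with a common fixed point in the closed unit ball.*

*If these conditions hold, then* (1.3) *is a method as in* (e). *If they fail, then $\mathcal C(Q)$ is wild.*

*Proof* Assume (a). By Lemma 1.5, $M$ is finite everywhere and the parameters of (1.3) can be chosen. We prove (b)–(g) in three steps.

*Step 1. Convexity and demiclosedness.* Let $T\in\mathcal C(Q)$ and $S_n=S^T_{\gamma_n,\varepsilon_n}$. From (1.5) and $M(\gamma_n)\le1+\varepsilon_n$ we obtain

$$\|S_nx-z\|\le(1+\varepsilon_n)\big(\|x-z\|+\varepsilon_n\|Ax\|+\gamma_n\|Az\|\big)\quad\text{for }x,z\in\Omega.\tag{2.1}$$

Since $\gamma_n\ge1$ and $\varepsilon_n\le1/2$, (1.5) also gives $\|AS_nx\|\le\|x-S_nx\|+\frac12\|Ax\|$. As $A$ is $L$-Lipschitz,

$$\|Ax\|\le2(L+1)\|x-S_nx\|.\tag{2.2}$$

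Let $p,q\in\operatorname{Fix}(T)$ and $x=(1-s)p+sq$ with $s\in[0,1]$. Then

$$\|S_nx-x\|^2=(1-s)\|S_nx-p\|^2+s\|S_nx-q\|^2-s(1-s)\|p-q\|^2.$$

By (2.1), the upper limit of the right side is at most zero. Hence $Ax=0$ by (2.2). This proves (b). Fixed point sets are closed, so (d) follows.

Next let $w_l\rightharpoonup x$ in $\Omega$ with $Aw_l\to0$, and put $r=\limsup_l\|w_l-x\|$. For each fixed $n$, (2.1) gives

$$\|S_nx-x\|^2+r^2=\limsup_l\|S_nx-w_l\|^2\le(1+\varepsilon_n)^2\big(r+\varepsilon_n\|Ax\|\big)^2.$$

Letting $n\to\infty$ and using (2.2), we get $Ax=0$. This proves (c).

*Step 2. Convergence of* (1.3). Put

$$\theta_n=1+3L\varepsilon_n,\qquad d_n^2=\frac1{(N+1)^2}\sum_{i=1}^N\|x_n-y_{ni}\|^2.$$

Then $\Theta=\prod_n\theta_n$ is finite. For $p\in\mathcal F$, (2.1) yields $\|y_{ni}-p\|\le\theta_n\|x_n-p\|$. The identity for the squared norm of a convex combination now gives

$$\|z_n-p\|^2\le\theta_n^2\|x_n-p\|^2-d_n^2.\tag{2.3}$$

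Also,

$$\|z_n-x_n\|\le\sqrt N\,d_n,\qquad\|A_ix_n\|\le2(L+1)(N+1)d_n.\tag{2.4}$$

Let $x^*$ solve (1.1). By Lemma 1.1 and (2.3),

$$\|x_{n+1}-x^*\|\le(1-\tau\lambda_n)\theta_n\|x_n-x^*\|+\lambda_n\mu\|Fx^*\|\le\theta_n\max\Big\{\|x_n-x^*\|,\frac{\mu\|Fx^*\|}\tau\Big\}.$$

Thus $\{x_n\}$, $\{z_n\}$ and $\{Fz_n\}$ are bounded. Put $s_n=\|x_n-x^*\|^2$. Since $\varepsilon_n=o(\lambda_n)$, we have for large $n$

$$\begin{aligned}s_{n+1}&\le\big\|(I-\lambda_n\mu F)z_n-(I-\lambda_n\mu F)x^*-\lambda_n\mu Fx^*\big\|^2\\&\le(1-\tau\lambda_n)\|z_n-x^*\|^2+2\mu\lambda_n\langle Fx^*,x^*-z_n\rangle+O(\lambda_n^2)\\&\le(1-\tau\lambda_n)s_n+\lambda_n\sigma_n+o(\lambda_n),\end{aligned}$$

where

$$\sigma_n=2\mu\langle Fx^*,x^*-z_n\rangle-\frac{d_n^2}{2\lambda_n}.$$

Suppose that $\sigma_n\ge\delta>0$ along a subsequence. Along it $d_n^2=O(\lambda_n)$, and we may assume that $x_n\rightharpoonup\hat x$. By (2.4) and (c), $z_n\rightharpoonup\hat x$ and $\hat x\in\mathcal F$. Then $\delta\le2\mu\langle Fx^*,x^*-\hat x\rangle\le0$, a contradiction. Hence $\limsup\sigma_n\le0$, and Lemma 1.2 gives $x_n\to x^*$. This proves (e), and (f) follows with $F=I$.

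*Step 3. A bound on the number of evaluations.* Run (1.3) from $x_1=0$ with its last line replaced by $x_{n+1}=z_n$. Multiplying (2.3) by $\prod_{l>n}\theta_l^2$ and summing gives $\sum_nd_n^2\le\Theta^2\|p\|^2$. If $\|p\|\le1$, then $\min_{n\le m}d_n\le\Theta/\sqrt m$. The cost of the first $m$ steps does not depend on the mappings. So (2.4) proves (g).

*Step 4. The converse.* Suppose that (a) fails. We show that the class is wild. There are two cases.

Case 1. Some $T_{a,b}$ with $b\ne0$ belongs to $\mathcal C(Q)$. Write $y_0=\langle y,e_0\rangle$ and put

$$A_f(x,y)=\big(0,\ (ay_0+bf(x))e_0\big).\tag{2.5}$$

Let $\Delta$ denote differences between two points, and let $u=(\Delta x,\Delta y)$ and $v=\Delta A_f$. The triple of $(u,v)$ is the sum of the triple of $T_{a,b}$ at the vector $(\Delta y_0,\Delta f)$ and the triple

$$\big(\|u\|^2-|\Delta y_0|^2-|\Delta f|^2,\ 0,\ 0\big).$$

The latter is admissible because $|\Delta f|\le\|\Delta x\|$. Thus $T_f\in\mathcal C(Q)$, and (1.7) holds with $s=|b|$.

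Case 2. Some $T_{a,0}$ with $a<0$ belongs to $\mathcal C(Q)$. Let $V$ be the shift $Ve_i=e_{i+1}$, put $c=(1+a)/2$ and $r=(1-a)/2$, and define

$$A_f(x,y)=\big(0,\ cy+rVy+\sqrt{-a}\,f(x)e_0\big).\tag{2.6}$$

Let $u,v$ be as before. Put $d=\Delta y$, $\omega=\sqrt{-a}\,\Delta f/r$ and $d'=Vd+\omega e_0$. Then $\|d'\|^2=\|d\|^2+\omega^2$ and

$$v=\big(0,\tfrac12(d'+d)-\tfrac a2(d'-d)\big),\quad v-u=\big(-\Delta x,\,r(d'-d)\big),\quad v-au=\big(-a\Delta x,\,r(d'+d)\big).$$

Consequently,

$$\langle v,v-au\rangle=\tfrac r2\big(\|d'+d\|^2-a\omega^2\big)\ge0,\qquad\langle v-u,v-au\rangle=a\big(\|\Delta x\|^2-|\Delta f|^2\big)\le0.$$

If $\langle v,v-u\rangle\le0$, the pair is admissible by (Q2). Otherwise all three coefficients in the identity

$$\big(\|u\|^2,\langle u,v\rangle,\|v\|^2\big)=\frac{\langle v,v-u\rangle}{a(a-1)}(1,a,a^2)+\frac{\langle v,v-au\rangle}{1-a}(1,1,1)+\frac{\langle v-u,v-au\rangle}{a}(1,0,0)$$

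are nonnegative. The first triple on the right is admissible because $T_{a,0}\in\mathcal C(Q)$, and the other two are admissible by (Q2). Thus $T_f\in\mathcal C(Q)$, and (1.7) holds with $s=\sqrt{-a}$.

In both cases $A_f$ is $L$-Lipschitz by (Q1), and $P\in\mathcal C(Q)$ by (Q2). So the class is wild. By Lemma 1.8, (f) and (g) fail, and hence so does (e). The choice $Z=\{e_1,-e_1\}$ refutes (b), and with $F=I$ it refutes (d). The choice $Z=\{e_i:i\ge1\}$ refutes (c). □

**Corollary 2.1** *Let $Q$ satisfy* (Q1) *and* (Q2), *and let $\mathcal C(Q)$ pass the rank-one test. Then every $T\in\mathcal C(Q)$ on a bounded $\Omega$ has a fixed point.*

*Proof* Fix $x\in\Omega$. By (1.5), $AS^T_{n,1}x\to0$. By (c), every weak cluster point of $\{S^T_{n,1}x\}$ is fixed. □

We next add an inequality at fixed points, as in [3]. For $\rho\ge0$, let $\mathcal C(Q,\rho)$ consist of those $T\in\mathcal C(Q)$ that have fixed points and satisfy

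$$\langle Ax,x-p\rangle\ge-\rho\|Ax\|^2\quad\text{for }x\in\Omega,\ p\in\operatorname{Fix}(T).\tag{2.7}$$

**Theorem 2.2** *Let $Q$ satisfy* (Q1) *and* (Q2). *If $\mathcal C(Q,\rho)$ passes the rank-one test, then* (1.1) *has a solution for every finite family in this class with $\mathcal F\ne\emptyset$, and a method converges strongly to it. Otherwise $\mathcal C(Q,\rho)$ is wild.*

*Proof* The mapping $T_{a,b}$ satisfies (2.7) exactly when its line in (W3) lies in the half-plane $\xi\ge-\rho$, that is, when $b=0$ and $1/a\ge-\rho$.

If the test fails, the class therefore contains some $T_{a,0}$ with $-\rho\le1/a<0$. For (2.6) we proved $\langle v,v-au\rangle\ge0$, which gives $\langle u,v\rangle\ge\|v\|^2/a\ge-\rho\|v\|^2$. So these mappings satisfy (2.7), and the class is wild.

If the test is passed, Lemma 1.5(i) shows that $M$ is finite on $[0,\rho]$, and hence on $[0,\gamma]$ for some $\gamma>\rho$. Choose $\varepsilon>0$ with

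$$\varepsilon\Big(\frac{1+\gamma L}{\gamma-\rho}+L\Big)<1.\tag{2.8}$$

Starting with $x_1\in C_1=\Omega$, put $y_{ni}=S^{T_i}_{\gamma,\varepsilon}x_n$ and

$$\begin{aligned}C_{n+1}&=\big\{z\in C_n:\langle A_iy_{ni},y_{ni}-z\rangle\ge-\rho\|A_iy_{ni}\|^2\text{ for all }i\big\},\\x_{n+1}&=P_{C_{n+1}}(I-\mu F)x_n.\end{aligned}$$

The closed convex sets $C_n$ decrease to a set $C\supset\mathcal F$, so $P_{C_n}\to P_C$ pointwise. Let $x^*$ be the fixed point of the contraction $P_C(I-\mu F)$. Then

$$\|x_{n+1}-x^*\|\le(1-\tau)\|x_n-x^*\|+o(1),$$

and hence $x_n\to x^*$.

Fix $i$ and put $y=S^{T_i}_{\gamma,\varepsilon}x^*$. Since $x^*\in C_{n+1}$ for all $n$, continuity gives $\langle A_iy,y-x^*\rangle\ge-\rho\|A_iy\|^2$. Together with (1.5), this implies $(\gamma-\rho)\|A_iy\|\le\varepsilon\|A_ix^*\|$. Also,

$$\|A_ix^*\|\le\|A_iy\|+L\|x^*-y\|\le(1+\gamma L)\|A_iy\|+L\varepsilon\|A_ix^*\|.$$

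By (2.8), $A_ix^*=0$. Thus $x^*\in\mathcal F$. It solves the variational inequality on $C$, and hence on $\mathcal F$. □

Now let $\mathcal C_0(Q)$ consist of all Lipschitz mappings $T:\Omega\to\Omega$, with any Lipschitz constant, that have fixed points and for which $(x-p,Ax)$ is admissible whenever $x\in\Omega$ and $p\in\operatorname{Fix}(T)$.

**Theorem 2.3** *Let $Q$ satisfy* (Q2). *If $\langle u,v\rangle\ge0$ for every admissible pair, then all members of $\mathcal C_0(Q)$ are quasi-pseudocontractive, and a method that is given a Lipschitz bound converges strongly to the solution of* (1.1). *Otherwise $\mathcal C_0(Q)$ is wild.*

*Proof* The first assertion follows from Theorem 2.2, applied with $\rho=0$ to the single inequality $\|v\|\le L\|u\|$.

Otherwise $W$ contains a point $w_1$ with $\xi_1<0$. Put $\delta=\min\{1,-\xi_1\}$ and $K=\max\{1,|w_1|\}$. By (W1) and (W2),

$$W\supset\{(\xi,\zeta):\xi\ge-\delta,\ |\zeta|\ge K\}.\tag{2.9}$$

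Let $R$ be the retraction in Lemma 1.3, and define a Lipschitz mapping on $X$ by

$$G(y)=\begin{cases}R(y/\delta),&\|y\|\le\delta,\\y/\|y\|,&\delta\le\|y\|\le1,\\y,&\|y\|\ge1.\end{cases}$$

Put $\Psi(y,\varphi)=\varphi G(y/\varphi)$ for $\varphi>0$, and $\Psi(y,0)=y$.

The mapping $\Psi$ is Lipschitz in $y$, uniformly in $\varphi$. The mapping $G-I$ has some Lipschitz constant $K_1$, is bounded by $2$, and vanishes outside the unit ball. For $0\le\varphi<\varphi'$, the difference $\Psi(y,\varphi')-\Psi(y,\varphi)$ therefore vanishes if $\|y\|\ge\varphi'$. Otherwise its norm is at most $(2+K_1\|y\|/\varphi')(\varphi'-\varphi)$. So $\Psi$ is Lipschitz.

Define

$$A_f(x,y)=\big(0,\Psi(y,\varphi)\big),\qquad\varphi=f(x)/K.$$

These mappings have a common Lipschitz bound, and $\|A_f(x,y)\|=\max\{\|y\|,\varphi\}$. Thus (1.7) holds and $\operatorname{Fix}(T_f)=f^{-1}(0)\times\{0\}$.

Let $f(p)=0$, $u=(x-p,y)$ and $v=A_f(x,y)$. If $\|y\|\ge\varphi$, then $\langle u,v\rangle=\|v\|^2$, and the pair is admissible by (Q2). If $\|y\|<\varphi$, then $\|v\|=\varphi$, and the planar point associated with $(u/\varphi,v/\varphi)$ satisfies

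$$\xi=\langle y/\varphi,G(y/\varphi)\rangle\ge-\delta,\qquad\zeta\ge\frac{\|x-p\|}\varphi\ge K.$$

The pair is admissible by (2.9). Hence $T_f\in\mathcal C_0(Q)$, and the class is wild. □

For approximate fixed points of a single mapping, only half of the rank-one test is needed.

**Theorem 2.4** *Let $Q$ satisfy* (Q1) *and* (Q2). *The following are equivalent.*

(a) *Every $T_{a,b}\in\mathcal C(Q)$ has $a>0$.*

(b) *For every $\varepsilon>0$, some method with a bounded number of evaluations finds $x$ with $\|x-Tx\|\le\varepsilon$, for every $T\in\mathcal C(Q)$ on $\ell^2$ with a fixed point in the closed unit ball.*

*Proof* Assume (a). By Lemma 1.5, $M$ is finite and $D(\gamma)\ge2/\varepsilon$ for some $\gamma>0$. Let $p$ be a fixed point with $\|p\|\le1$, and put $y=S^T_{\gamma,1/L}0$. Since $\|A0\|\le L$, (1.5) gives

$$\|y-p+\gamma Ay\|\le2.\tag{2.10}$$

Hence $\|Ay\|\le\varepsilon$ by (1.4).

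Conversely, let $T_{a,b}\in\mathcal C(Q)$ with $a\le0$. If $a=0$, use (2.5). If $a<0$, then $T_{a,0}\in\mathcal C(Q)$ by (W1) and (W3), and we use (2.6).

In both cases $\|A_f(x,y)\|\ge s'f(x)$ for a constant $s'>0$. This is clear for (2.5). For (2.6), the vector $y'=Vy+\sqrt{-a}f(x)e_0/r$ satisfies $\|y'\|\ge\max\{\|y\|,\sqrt{-a}f(x)/r\}$, and $\|cy+ry'\|\ge(r-|c|)\|y'\|$ with $r>|c|$. The choice of $f$ in the proof of Lemma 1.8(iii) now refutes (b). □

The cost of $S^T_{\gamma,\varepsilon}$ is exponential in the number of levels. The next theorem shows that a cost of this kind is unavoidable, even under an error bound.

Consider all $T\in\mathcal C(Q)$ on $\ell^2$ that have a fixed point $p$ with $\|p\|\le1$ and satisfy $\|z-p\|\le t\|Az\|$ for all $z$. Let $n(t)$ be the least number of evaluations with which a method can always find $x$ with $\|x-p\|\le1/2$.

**Theorem 2.5** *Let $Q$ satisfy* (Q1) *and* (Q2), *and suppose that $D>0$ on $[0,\infty)$. Put $\Lambda(t)=\int_0^td\gamma/D(\gamma)$. Then, for $t\ge10$,*

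$$\tfrac13\big(e^{\Lambda(t/5)/5}-1\big)\le n(t)\le e^{40\Lambda(5t)}.$$

*Proof* Take $L=1/D(0)$, the best constant in (Q1). With $\gamma=5t$, (2.10) and the error bound give $4\|y-p\|\le2$. It remains to count the evaluations.

For $g\ge g_0=1/(8L)$ we have $D(g)\le1/L+g\le9g$. By (1.4), $M(g)\le1+g/D(g)\le10g/D(g)$. So (1.2) permits the steps $g_{l+1}-g_l=D(g_l)/50$, with the last one shortened. As $D$ is $1$-Lipschitz, each full step adds at least $1/51$ to $\Lambda$. Hence $j\le51\Lambda(\gamma)+1$. Moreover, $\Lambda(\gamma)\ge\log(1+\gamma L)>3$, so $m\le\Lambda(\gamma)+1$. Thus $m2^j\le e^{40\Lambda(5t)}$.

For the lower bound, identify $\mathbb R^2$ with $\mathbb C$ and put $\Sigma=\{w\in W:|w|\le t\}$. This compact set contains $[1,t]$. It is connected, because (W2) joins each of its points to $1$ within $\Sigma$. Let $O$ be the component of its complement in the Riemann sphere that contains $[-\infty,0]$. Then $O$ is simply connected and invariant under conjugation. Hence $[-\infty,0]$ is a geodesic segment for the hyperbolic metric of curvature $-1$ on $O$. Denote its length by $d$.

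The Möbius map $\psi(w)=w/(1-w/t)$ sends $O$ into $\mathbb C$. For $0\le\gamma\le t/5$, a point of $W$ nearest to $-\gamma$ has modulus at most $2\gamma+1\le t/2$, so it lies in $\Sigma$. Therefore

$$\operatorname{dist}\big(\psi(-\gamma),\partial\psi(O)\big)\le\frac{2D(\gamma)}{1+\gamma/t},\qquad|\psi'(-\gamma)|=\frac1{(1+\gamma/t)^2}.$$

By Koebe's one-quarter theorem, the hyperbolic density of a simply connected plane domain is at least half the reciprocal of the distance to the boundary. So the density of $O$ at $-\gamma$ is at least $1/(5D(\gamma))$, and

$$d\ge\Lambda(t/5)/5.\tag{2.11}$$

Let $\phi$ map $O$ conformally onto the unit disc with $\phi(0)=0$. Then $|\phi(\infty)|=\tanh(d/2)$. Let $q$ be a real polynomial of degree at most $n$ with $q(0)=1$. The maximum principle for $q(1/w)\phi(w)^n$ gives $\max_\Sigma|q(1/w)|\ge\tanh^n(d/2)$. By the minimax theorem, there is a probability measure $\pi$ on $\Sigma$ such that

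$$\|q(1/w)\|_{L^2(\pi)}\ge\tanh^n(d/2)\quad\text{for all such }q.\tag{2.12}$$

Regard $H_0=L^2(\pi;\mathbb C)$ as a real Hilbert space, and let $B$ be multiplication by $1/w$. Each pair $(h,Bh)$ is admissible, since its triple is an integral of admissible triples. For a linear isometry $U:H_0\to\ell^2$, put

$$p=U\mathbf 1,\qquad Az=UB(U^*z-\mathbf 1)+(I-UU^*)z.$$

Then $I-A\in\mathcal C(Q)$, $Ap=0$, $\|p\|=1$ and $\|z-p\|\le t\|Az\|$.

Given a method with $n$ evaluations, we choose $U$ as it runs. Let $K_l$ be the real span of $B\mathbf 1,\dots,B^l\mathbf 1$, with $K_0=\{0\}$. On receiving the query $z_l$, extend $U$ isometrically from $K_{l-1}$ to $K_l$ so that $U(K_l\ominus K_{l-1})$ is orthogonal to $z_1,\dots,z_l$. On receiving the output $z_{n+1}$, extend $U$ to $H_0$ so that $U(H_0\ominus K_n)$ is orthogonal to $z_1,\dots,z_{n+1}$.

Then $U^*z_l\in K_{l-1}$ for every $l$. So $Az_l$ depends only on the restriction of $U$ to $K_l$, and the construction is consistent. Since $U^*z_{n+1}\in K_n$, (2.12) gives

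$$\|z_{n+1}-p\|\ge\|U^*z_{n+1}-\mathbf 1\|\ge\tanh^n(d/2).$$

A successful method therefore has $n\ge\log2/\log\coth(d/2)\ge(e^d-1)/3$. Now apply (2.11). □

**Remark 2.1** The negative results concern deterministic methods in infinite dimensions. We have not classified the classes that combine a prescribed Lipschitz constant with an arbitrary family of inequalities at fixed points. Theorem 2.2 covers the case in which that family is the single inequality (2.7).

## 3 Examples

**Example 3.1** Let $L\ge1$, $\rho>0$ and $0\le\nu\le1$, and consider the conditions

$$\|v\|\le L\|u\|,\qquad\langle u,v\rangle\ge-\rho\|v\|^{1+\nu}\|u\|^{1-\nu}.$$

They form a family of quadratic inequalities, because

$$\|v\|^{1+\nu}\|u\|^{1-\nu}=\inf_{s>0}\Big(\tfrac{1+\nu}2s^{1-\nu}\|v\|^2+\tfrac{1-\nu}2s^{-1-\nu}\|u\|^2\Big).$$

Here $W=\{w:|w|\ge1/L,\ \xi\ge-\rho|w|^{1-\nu}\}$.

If $\nu>0$, every line in $W$ is vertical, and $(-\gamma,0)\in W$ with $\gamma>0$ exactly when $1/L\le\gamma\le\rho^{1/\nu}$. Thus (1.3) converges strongly if $\rho L^\nu<1$, and the class is wild if $\rho L^\nu\ge1$. The case $\nu=1$ is cohypomonotonicity, without a maximality assumption. Theorem 2.2 gives the same threshold $\rho L<1$ for $L$-Lipschitz $A$ under (2.7). This is the range reached in [8] for finding a zero of one operator.

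If $\nu=0$ and $\rho<1$, then $W$ contains the line $\xi/2+b\zeta=1$ for small $b>0$. It contains no horizontal line and no point of the negative $\xi$-axis. So approximate fixed points of one mapping can be found with a bounded number of evaluations, by Theorem 2.4. Nevertheless the class is wild, however small $\rho$ is.

**Example 3.2** On complex $\ell^2$, regarded as a real space, let $A$ be diagonal with entries $a_l$, $l\ge1$, where

$$|a_l|=l^{-2},\qquad\operatorname{Re}a_l=-\tfrac12l^{-3}.$$

Each coordinate satisfies the conditions of Example 3.1 with $L=1$ and $\rho=\nu=1/2$. Hence so does $A$, and Theorem 2.1 applies to $T=I-A$.

Since $\operatorname{Re}a_l/|a_l|^2=-l/2$, condition (2.7) fails for every $\rho$. For $l\ge3$ and $\alpha,\beta\in(0,1]$, an Ishikawa step multiplies the $l$th coordinate by $1-\beta a_l(1-\alpha a_l)$, whose real part exceeds one. Finally, $|1+\gamma a_l|<1$ whenever $l>\gamma>0$, so no resolvent of $A$ is nonexpansive.

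**Example 3.3** Consider the condition

$$\langle u,v\rangle\ge-\min\big\{\|v\|^2,\tfrac12\|u\|\|v\|\big\}.$$

Its set $W$ lies in the half-plane $\xi\ge-1$ and misses the negative $\xi$-axis. Together with any Lipschitz bound $L\ge1$, it therefore defines a class that passes the rank-one test, and (1.3) converges strongly. If the same condition is imposed only at fixed points, with all Lipschitz constants allowed, the resulting class is wild by Theorem 2.3.
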